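# A Short Proof of Robust Incentive Guarantees for Learned Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Cummings, Kumar, Morgenstern and Taggart showed that a seller can learn a nearly optimal auction from returning bidders while keeping truthful bidding an approximate equilibrium. We give a short, self-contained proof of this theorem, for their algorithm and their noise level. One three-step lemma replaces the whole revenue analysis, including the discretization argument. It needs no regularity, and it lowers their factor $n^2$ to $n$. Applied to a simpler mechanism, the same lemma gives a version of their second result, an exact equilibrium with nearly truthful bids, without their stability assumption.

## 1 Introduction

A seller who sets tomorrow's prices from today's bids gives returning buyers a reason to lie. Abernethy et al. [1] showed that the seller can remove almost all of this incentive at little cost. She keeps differentially private estimates of the value distributions and runs Myerson's auction [12] on them. Truthful bidding is then an approximate equilibrium, and average revenue approaches the optimum up to a rounding loss [1, Theorems 12–14].

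Most of their proof concerns revenue. It changes the distributions one bidder at a time, bounds the effect on interim allocations, and converts this into a bound on payments. It then compares the optimal revenues of nearby priors. A discretization theorem and the privacy of the estimator are quoted from other papers.

We compare the learned auction with the optimal one directly, on the true values. Each bidder is assigned one number: the slope of her estimated revenue curve slightly to the right of her true quantile. Up to small errors, the optimal auction earns at most the sum of these numbers over its winners, and the learned auction earns at least that sum. We never evaluate an auction on a second distribution.

Section 3 proves the main result of [1] in full. It uses only standard tail bounds and the fact that the benchmark auction charges threshold prices. Section 4, which Section 3 does not need, treats the second result [1, Theorems 15, 19 and 20]. There we change the mechanism, since the printed revenue bound fails for the printed one (Remark 12).

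**Related Work** The closest results to our revenue lemma are those of Brustle, Cai and Daskalakis [2] and Chen, Huang, Majdi and Yan [5]. For a single item, [2] bounds the loss from an inaccurate prior linearly in $n$, in Kolmogorov and in Lévy distance. Their Lévy proof combines the Kolmogorov theorem, two auxiliary distributions, and the strong revenue monotonicity theorem of Devanur, Huang and Psomas [7]. For general feasibility constraints, [5] compares estimated and true virtual values to prove approximate monotonicity. That theorem needs an estimate dominated by the truth, and the optimal revenues of the two priors must still be compared. In view of these works, a bound linear in $n$ is to be expected. Our contribution is the direct proof, which uses neither a monotonicity theorem nor a continuity theorem.

Several ingredients are borrowed. Reading Myerson's payments as monopoly prices is due to Bulow and Roberts [3]. Quantile couplings appear in [7], and our shift is an analysis-only form of the dominated empirical distribution of Guo, Huang and Zhang [9]. The estimator is from Huang, Liu and Wang [10], who build on [4, 8]. The passage from privacy to incentives follows McSherry and Talwar [11] and [1].

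Section 4 penalizes lies with random prices, as in [1, 10, 13]. Its two-phase design follows Deng et al. [6], for identical bidders, and Yang et al. [14], for private single-item auctions.

## 2 Model and Preliminaries

**The model** In each of $T\ge2$ rounds, $J\le n$ identical items are offered to $n$ unit-demand bidders with quasi-linear utilities, one from each of $n$ populations. The bidder from population $i$ draws a fresh, independent value from a distribution $D_i$ on $[0,h]$. Bids also lie in $[0,h]$. The schedule of appearances is fixed in advance.

**Assumption 1.** *Each bidder appears at most $k$ times.*

We identify a distribution $F$ with its CDF and write $S_F(p)=\Pr_{v\sim F}[v\ge p]$. Let $\mathbf D=\prod_iD_i$ and $z^+=\max\{z,0\}$. The parameters are $\epsilon,\alpha\in(0,1)$ and a grid width $\beta$, where $K=h/\beta\ge2$ is an integer. We write $\log$ for $\log_2$, and $\tilde O$ hides polylogarithmic factors in $n,T,K,1/\epsilon,1/\alpha$.

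**Mechanism Design Basics** A *threshold auction* deterministically selects at most $J$ winners. Given the other bids, a bidder's winning bids form an upper interval, and she pays its infimum if she wins and nothing otherwise. Such an auction is truthful, and a truthful bidder's utility lies in $[0,h]$. We write $\mathrm{Rev}(\mathcal M;\mathbf D)$ for expected revenue under truthful bidding.

The benchmark is $\mathrm{OPT}=\mathrm{Rev}(\mathcal M^*_{\mathbf D};\mathbf D)\le hJ$, where $\mathcal M^*_{\mathbf D}$ is Myerson's optimal auction [12]. We use only that it is a threshold auction.

For a finitely supported distribution $H$ on $[0,h]$, the *revenue curve* $R$ is the least nondecreasing concave function on $[0,\infty)$ with $R(S_H(p))\ge pS_H(p)$ for all $p\ge0$. It is piecewise linear, has $R(0)=0$ and slopes in $[0,h]$, and is constant on $[1,\infty)$. Each corner has the form $(S_H(p),pS_H(p))$ for an atom $p$ of $H$. Concavity and monotonicity give

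$$R(q)\ \ge\ p\min\{q,S_H(p)\}\qquad(p,q\ge0).\tag{1}$$

We write $R'$ for the right derivative.

**Definition 2** (Myerson's auction for a finite prior). *Let $\mathbf H=\prod_iH_i$ have revenue curves $R_i$. A bid $v$ from bidder $i$ has score $\phi_i(v)=R_i'(1-H_i(v))$, the positive part of its ironed virtual value. The auction $\mathcal M^*_{\mathbf H}$ serves the highest positive scores, at most $J$ of them, breaks ties by index, and charges threshold prices.*

**Truthfulness and Dynamic Equilibrium** A bidder observes only her own values, bids, allocations and payments. Her beliefs are Bayesian, and randomness that has not yet been used keeps its prior law.

**Definition 3.** *A mechanism is $\eta$-utility-approximate BIC if, when everyone else bids truthfully, no bidder at any history can raise her expected total utility by more than $\eta$ by departing from truthful bidding in the current round.*

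This is the notion established in [1], as [6, Section 2.4] points out. We also bound the gain from deviating in many rounds.

**Definition 4.** *A mechanism is $\eta$-bid-approximate BIC if it has an exact perfect Bayesian equilibrium in which, at every history, each bid is within $\eta$ of the bidder's value.*

**Differential Privacy Background** Two bid streams are *neighbors* if they differ in one bid.

**Definition 5.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(Z)\in E]\le e^\epsilon\Pr[\mathcal A(Z')\in E]+\delta$ for all neighbors $Z,Z'$ and all events $E$.*

## 3 Utility-Approximate Bayesian Incentive Compatibility

We first recall the algorithm of [1]. Let $\Lambda_j=\{j-2^r+1,\dots,j\}$, where $2^r$ is the largest power of two dividing $j$, and set

$$L=(1+\log T)(1+\log K),\qquad \sigma=\frac{8\log T\log K}{\epsilon}\sqrt{\ln\frac{T\log T\log K}{\epsilon}}.$$

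For each population $i$ and each $(s,j)\in[T]\times[K]$, the seller keeps a counter with independent noise,

$$A_{i,s,j}=\#\{\tau\in\Lambda_s:\ \lfloor b_{i,\tau}/\beta\rfloor+1\in\Lambda_j\}+\mathcal N(0,\sigma^2).$$

Intervals $\Lambda_j$ of equal length are disjoint, so a bid enters at most $L$ counters. Binary expansion splits $[j]$ into at most $1+\log j$ such intervals. Hence a sum of at most $L$ counters, all with $s\le t$, equals $\#\{\tau\le t:b_{i,\tau}<j\beta\}$ plus Gaussian noise. Independent padding noise raises the variance to exactly $L\sigma^2$. Call the result $N_{i,t,j}$.

---

**Algorithm 1:** The online auction of [1]

For $t=1,\dots,T$:

1. Run $\mathcal M_t=\mathcal M^*_{\mathbf H_{t-1}}$ on the bids. In round 1, run any threshold auction, such as the one for uniform priors.
2. Enter the bids into the counters.
3. For $0\le x<h$, let $H_{i,t}(x)$ be $\max_{j\le\lfloor x/\beta\rfloor+1}N_{i,t,j}/t$, clipped to $[0,1]$. Set $H_{i,t}(x)=0$ for $x<0$ and $H_{i,t}(x)=1$ for $x\ge h$.

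---

We have spelled out two steps that [1] leaves implicit: turning the noisy counts into a CDF, and ironing it. Each $H_{i,t}$ is supported on multiples of $\beta$. Rounding bids down to the grid, as [1] does, therefore changes neither allocations nor payments in $\mathcal M^*_{\mathbf H_t}$. The running time is polynomial in $n,T,K$.

### 3.1 Privacy, Truthfulness, and Revenue Guarantees

Theorems 6, 7 and 10 imply Theorems 12, 13 and 14 of [1], respectively. The proofs not given here are in Appendix A.

**Theorem 6.** *The counters, and hence the stream $(\mathbf H_t)_{t\le T}$, are $(\epsilon,\epsilon/T)$-differentially private. Changing one bid moves the joint law of the counters by at most $\epsilon$ in total variation.*

**Theorem 7.** *Algorithm 1 is $(k-1)h\epsilon$-utility-approximate BIC. Against truthful opponents, a bidder who deviates in any number of rounds gains at most $\binom k2h\epsilon$.*

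The revenue guarantee follows from two lemmas. The first is a tail bound, which this section uses only with $\eta=0$. Let

$$\gamma_t=\frac1t\sqrt{\Big(\frac t2+2L\sigma^2\Big)\ln\frac{2nKT}{\alpha}}=\tilde O\Big(\frac1{\sqrt t}+\frac1{t\epsilon}\Big).$$

**Lemma 8.** *Suppose every bid is within $\eta$ of its value. With probability at least $1-\alpha$, for all $i,t,x$,*

$$D_i(x-\eta)-\gamma_t\ \le\ H_{i,t}(x)\ \le\ D_i(x+\beta+\eta)+\gamma_t.$$

The second is the main step. It handles estimation error and rounding error together.

**Lemma 9.** *Let $w,\gamma\ge0$. Let each $H_i$ be finitely supported on $[0,h]$, with $D_i(x)-\gamma\le H_i(x)\le D_i(x+w)+\gamma$ for all real $x$. Then*

$$\mathrm{Rev}(\mathcal M^*_{\mathbf H};\mathbf D)\ \ge\ \mathrm{OPT}-wJ-3hn\gamma.$$

**Theorem 10.** *Under truthful bidding, and with no regularity assumption on $\mathbf D$, with probability at least $1-\alpha$,*

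$$\frac1T\sum_{t=1}^T\mathrm{Rev}(\mathcal M_t;\mathbf D)\ \ge\ \mathrm{OPT}-\beta J-hn\,\tilde O\Big(\frac1{\sqrt T}+\frac1{T\epsilon}\Big).$$

*Proof.* On the event of Lemma 8, Lemma 9 with $w=\beta$ shows that each $\mathcal M^*_{\mathbf H_t}$ loses at most $\beta J+3hn\gamma_t$. Round 1 loses at most $hJ\le hn$. Now sum, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}t^{-1}\le1+\ln T$. ∎

## 4 Bid-Approximate Bayesian Incentive Compatibility

In an exact equilibrium, a bidder may react to what her outcomes reveal about her rivals. To control this, [1] makes allocations and payments private, and assumes that equilibrium bid distributions change slowly (their Assumption 18). Neither is needed if the seller learns only in rounds whose outcomes reveal nothing about rivals.

In this section the schedule is commonly known and the $D_i$ have no atoms. The latter holds when they have densities, as in [1].

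### 4.1 A mechanism with two phases

---

**Algorithm 2:** Two-phase auction, with $1\le m\le T$ and $\eta=h\sqrt{2nk\epsilon/J}$

1. In each round $t\le m$, choose $J$ bidders uniformly and a price uniformly from $\{\beta,2\beta,\dots,h\}$. Sell at that price to each chosen bidder who bids at least the price. Update the estimates from all $n$ bids as in Algorithm 1.
2. Let $G_i$ be the law of $(z-\eta)^+$ for $z\sim H_{i,m}$. Run $\mathcal M^*_{\mathbf G}$ in every remaining round.

---

### 4.2 Truthfulness and Revenue Guarantees

**Theorem 11.** *Algorithm 2 is $\eta$-bid-approximate BIC. In the corresponding equilibrium, with probability at least $1-\alpha$, its average expected revenue is at least*

$$\mathrm{OPT}-(\beta+2\eta)J-3hn\gamma_m-hJm/T.$$

The proof is in Appendix B. To compare with [1], run Algorithm 2 with privacy parameter $\epsilon/n$ and $m=\lceil T^{3/4}\rceil$. Then $\eta=h\sqrt{2k\epsilon/J}$, which is smaller than the $\eta_t$ of their Theorem 19. If $12k\epsilon\le J$, the loss is at most

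$$\beta J+hJ^{2/3}(12k\epsilon)^{1/3}+hn\,\tilde O\Big(T^{-1/4}+\frac{n}{\epsilon T^{3/4}}\Big),$$

and otherwise this expression already exceeds $\mathrm{OPT}$. Their Theorem 20 keeps only leading terms in $T$. To that order we recover its bound, without its two terms proportional to $1/\epsilon$.

The constant terms can also be made to vanish. For $k\le T$, take $\epsilon=(kT)^{-1/2}$, $m=\lceil k^{1/4}T^{3/4}\rceil$ and $\beta=h/T$. Then $\eta=h\sqrt{2n/J}\,(k/T)^{1/4}$, and the loss is $hn\,\tilde O((k/T)^{1/4})$.

**Remark 12.** Theorem 11 differs from the printed claims in two ways.

First, it bounds $|b-v|$, as Definition 4 requires. We do not prove the further assertion $b\le v$ of [1, Theorem 19], whose proof there considers only underbids.

Second, it concerns a different mechanism, because Theorem 20 of [1] fails for their Algorithm 2 as printed. Take $k=1$, $n=J$ and uniform values, so that $\mathrm{OPT}=hJ/4$ and there is a stationary equilibrium. Their exponential mechanism selects exactly $J$ winners, so everyone wins and every black-box payment is zero. Revenue comes only from the random-price rounds, which have probability $(3\epsilon/2J)^{1/3}$. Fix $\epsilon$ and $\beta$, and let $h=J\to\infty$ with $T$ growing fast enough. Then both the revenue and the claimed loss are $o(hJ)$, a contradiction.

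## A Proofs for Algorithm 1

### A.1 Private Estimation and Incentives

*Proof of Theorem 6.* Changing one bid shifts the mean of the Gaussian vector of counters by some length $\mu\sigma\le\sqrt{2L}$. We may assume $\mu>0$. Since $L\le4\log T\log K$,

$$\mu\le\frac{\epsilon}{\sqrt{8\ln(T/\epsilon)}}<\epsilon.$$

The total variation distance is that between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, which is at most $\mu$. The log-likelihood ratio has law $\mathcal N(\mu^2/2,\mu^2)$, so it exceeds $\epsilon$ with probability at most

$$e^{-(\epsilon/\mu-\mu/2)^2/2}\le e^{\epsilon/2}(\epsilon/T)^4\le\epsilon/T.$$

Outside this event the ratio of densities is at most $e^\epsilon$, which proves privacy. The estimates are functions of the counters and of independent noise, so they are private too. ∎

*Proof of Theorem 7.* Consider a bidder in round $t$ with $r\le k-1$ later appearances. Condition on all values, all earlier bids, the padding noise, and the counters with $s<t$. This fixes her history and the current auction. That auction is truthful, so lying gains nothing in round $t$.

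All later bids are truthful and hence fixed. Her later utility is therefore a function, with values in $[0,rh]$, of the counters with $s\ge t$. These are the only counters her current bid can enter, and their noise is independent of the conditioning. By Theorem 6, lying changes the expectation of this function by at most $rh\epsilon$.

Given an arbitrary strategy, replace its bids by truthful ones, starting from the last appearance and working backwards. Each replacement undoes a one-round deviation, so the total gain is at most $\sum_{r<k}rh\epsilon$. ∎

*Proof of Lemma 8.* The count $N_{i,t,j}$ lies between the two quantities

$$\#\{\tau\le t:v_{i,\tau}<j\beta\pm\eta\}+Z,$$

where $Z\sim\mathcal N(0,L\sigma^2)$ is independent of the values. By Hoeffding's lemma, each quantity is sub-Gaussian with variance proxy $t/4+L\sigma^2$. It therefore deviates from its mean by more than $t\gamma_t$ in a given direction with probability at most $\alpha/(2nKT)$. A union bound gives, with probability at least $1-\alpha$ and for all $i,t,j$,

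$$\Pr_{v\sim D_i}[v<j\beta-\eta]-\gamma_t\ \le\ N_{i,t,j}/t\ \le\ D_i(j\beta+\eta)+\gamma_t.$$

The upper bound is nondecreasing in $j$, so both bounds survive the running maximum, and they also survive clipping. For $0\le x<h$, take $j=\lfloor x/\beta\rfloor+1$ and use $x<j\beta\le x+\beta$. For other $x$ the claim is immediate. ∎

### A.2 Revenue Under an Estimated Prior

*Proof of Lemma 9.* Draw independent uniform quantiles $q_i\in(0,1)$ and let $v_i=\min\{x:D_i(x)\ge1-q_i\}$. Then $\mathbf v\sim\mathbf D$, and $v_i$ is nonincreasing in $q_i$. Define

$$a_i=R_i'(q_i+\gamma).$$

Since $1-H_i(v_i)\le q_i+\gamma$, concavity gives $a_i\le\phi_i(v_i)$.

Let $W^*$ and $W$ be the winners of $\mathcal M^*_{\mathbf D}$ and $\mathcal M^*_{\mathbf H}$ on $\mathbf v$. Let $c_i$ be the $J$th largest score among the bidders other than $i$, or $0$ if $n=J$. We show that

$$\mathrm{OPT}-wJ-2hn\gamma\ \le\ \mathbf E\sum_{i\in W^*}a_i\ \le\ \mathbf E\sum_{i\in W}\big(c_i+(a_i-c_i)^+\big)\ \le\ \mathrm{Rev}(\mathcal M^*_{\mathbf H};\mathbf D)+hn\gamma.$$

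*First inequality.* Fix $\mathbf q_{-i}$. The optimal auction offers bidder $i$ a price $p\le h$. Up to a null event she wins exactly when $q_i<y$, for some $y\le S_{D_i}(p)$, and so her expected payment is $py$. The hypothesis gives $S_{H_i}(p-w)\ge y-\gamma$. By (1) and $R_i(\gamma)\le h\gamma$,

$$\mathbf E_{q_i}\big[a_i\mathbf 1\{i\in W^*\}\big]=R_i(y+\gamma)-R_i(\gamma)\ \ge\ (p-w)y-2h\gamma.$$

(If $p<w$, this holds because the left side is nonnegative.) Average over $\mathbf q_{-i}$, sum over $i$, and use $|W^*|\le J$.

*Second inequality.* Let $\lambda$ be the $(J+1)$st largest score, or $0$ if $n=J$. Every $i\notin W$ has $a_i\le\phi_i(v_i)\le\lambda$. Every $i\in W$ has $c_i=\lambda$, and $|W|=J$ unless $\lambda=0$. So on every profile,

$$\sum_{i\in W^*}a_i\ \le\ J\lambda+\sum_{i=1}^n(a_i-\lambda)^+=\sum_{i\in W}\big(c_i+(a_i-c_i)^+\big).$$

*Third inequality.* Fix $\mathbf q_{-i}$, and with it $c=c_i$. If bidder $i$ cannot win in $\mathcal M^*_{\mathbf H}$, she contributes nothing to the sum or to the revenue. Otherwise let $p$ be her least winning bid, which exists because $\phi_i$ is a right-continuous step function. Her score jumps at $p$, so $p$ is an atom of $H_i$, and $\phi_i(p-)\le c\le\phi_i(p)$.

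The distinct numbers $\phi_i(p)$ and $\phi_i(p-)$ are the slopes of $R_i$ just to the left and just to the right of $S_{H_i}(p)$. Thus $(S_{H_i}(p),pS_{H_i}(p))$ is a corner at which $R_i'$ crosses $c$, and

$$\mathbf E_{q_i}(a_i-c)^+\ \le\ \int_0^\infty(R_i'(q)-c)^+\,dq=(p-c)S_{H_i}(p).$$

In particular $p\ge c$. The hypothesis gives $S_{H_i}(p)\le S_{D_i}(p)+\gamma$, so her expected contribution to the sum is at most

$$cS_{D_i}(p)+(p-c)S_{H_i}(p)\ \le\ pS_{D_i}(p)+h\gamma.$$

Here $pS_{D_i}(p)$ is her expected payment. Average over $\mathbf q_{-i}$ and sum over $i$. ∎

## B Proofs for Algorithm 2

*Proof of Theorem 11.* **Existence.** Let everyone bid truthfully at every history after round $m$. This is optimal under any beliefs, since the auction is fixed and truthful and the others ignore the history.

In the first phase only the rounded-down bid $b\in\{0,\beta,\dots,h\}$ matters. With value $v$, it earns expected utility

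$$u(v,b)=\frac{J}{nK}\sum_{j=1}^{b/\beta}(v-j\beta)$$

in the current round. Let $\pi$ assign to each bidder a distribution over her finitely many sequences of rounded first-phase bids.

Suppose a bidder's rivals draw their sequences independently from $\pi$. She then faces a finite-horizon decision problem whose state is her own earlier rounded bids. Its terminal reward is her expected second-phase utility, which is continuous in $\pi$. Backward induction tells her to choose the least $b$ maximizing $u(v,b)+Q(b)$, where the continuation value $Q(b)$ depends on the state and is continuous in $\pi$.

The affine functions $u(\cdot,b)$ have distinct slopes. Ties therefore occur at finitely many $v$, which have probability zero. By dominated convergence, the law of her optimal bid sequence is continuous in $\pi$. This defines a continuous map from a product of simplices to itself, and Brouwer's theorem gives a fixed point.

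At the fixed point, each bidder's first-phase bids depend only on her own values. The bid sequences are thus independent, with laws $\pi$. First-phase outcomes say nothing about rivals' bids or the counters' noise, so her Bayesian beliefs about these remain the prior, even after her own deviations. Backward induction makes her strategy optimal at every history, so this is an exact perfect Bayesian equilibrium.

**Bids are close to values.** Fix a first-phase history and a value $v$. Let $b$ be the chosen rounded bid, and let $b'$ be $v$ rounded down. After bidding $b'$, the bidder could continue as though she had bid $b$. This changes one input to the counters and no later first-phase payoff. Theorem 6 gives $Q(b)-Q(b')\le(k-1)h\epsilon$, so optimality of $b$ implies

$$u(v,b')-u(v,b)<kh\epsilon.$$

Let $d$ be the distance from $v$ to the set of bids that round to $b$. The grid prices that $b$ wrongly accepts or rejects cost her $d,\ d-\beta,\ d-2\beta,\dots$, for as long as these are positive. Hence

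$$u(v,b')-u(v,b)\ \ge\ \frac{J}{nK}\sum_{r\ge0}(d-r\beta)^+\ \ge\ \frac{Jd^2}{2nh}.$$

It follows that $d<\eta$. Some bid within $\eta$ of $v$ therefore rounds to $b$, and we let her submit that bid.

**Revenue.** We have $G_i(x)=H_{i,m}(x+\eta)$ for $x\ge0$, and $G_i(x)=0$ for $x<0$. On the event of Lemma 8, for all $x$,

$$D_i(x)-\gamma_m\ \le\ G_i(x)\ \le\ D_i(x+\beta+2\eta)+\gamma_m.$$

By Lemma 9, each round after $m$ loses at most $(\beta+2\eta)J+3hn\gamma_m$. Each of the first $m$ rounds loses at most $hJ$. ∎
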